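\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Convergence of PALM and spectral PALM for matrix and tensor-train
Dictionary Learning without bounded iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal Alternating Linearized Minimization (PALM) and its spectral variant sPALM are known
to converge on matrix and tensor-train Dictionary Learning problems when the iterates stay
bounded. We show that this hypothesis fails on an open set of data and starting points, and we
give a convergence theory that does not need it. In the matrix case, the dictionaries generated
by PALM have finite length for all data and all starting points. The sparse coefficients either
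converge too, or tend to infinity with a limiting direction, growing like a rational power of
the iteration index. In the tensor-train case, the last core always has finite length and the
dictionary converges up to an orthogonal transformation. All cores have finite length once a
safeguard in the stepsizes is scaled with the coefficients. The same holds for sPALM with a
scaled stepsize cap and one additional line search test. An example shows that, in the problem
class considered, this test cannot be omitted.
\end{abstract}

\begin{keywords}
Dictionary Learning, Tensor-Train decomposition, Proximal alternating minimization,
Spectral gradient method, Unbounded iterates, Gradient conjecture at infinity
\end{keywords}

\begin{AMS}
65K05, 90C26, 15A23, 15A69, 14P10.
\end{AMS}

\section{Introduction}
Dictionary Learning (DL) approximates a data matrix $Y$ by a product $DX$, where the
dictionary $D$ has unit columns, called atoms, and the coefficient matrix $X$ has sparse
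columns. The Proximal Alternating Linearized Minimization (PALM) algorithm of Bolte, Sabach
and Teboulle \cite{BST} is a standard solver for this nonconvex and non-smooth problem.
Brandoni, Porcelli and Simoncini \cite{BPS} introduced a Tensor-Train (TT) model for the
dictionary, together with the variant sPALM, which combines Barzilai--Borwein stepsizes
\cite{BB} with an Armijo line search. They proved that every \emph{bounded} sequence generated
by sPALM, or by PALM on the TT model, has finite length and converges to a critical point
\cite[Theorems 4.2 and 5.4]{BPS}.

Boundedness cannot be checked in advance. If some atoms become nearly dependent, $X$ can grow
while $DX$ stays bounded. Le, Riccietti and Gribonval \cite{LRG} exhibited valleys of this kind
in sparse factorization with fixed supports. One remedy is to change the model and confine $X$
to a box, as in \cite{Bao}. The Kurdyka--\L{}ojasiewicz (KL) technique \cite{ABS,BST} has been
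freed from global Lipschitz constants and extended to nonmonotone line searches; see
\cite{JKM,KL,QP,GLL}. However, it works near an accumulation point, and it says nothing about
$D$ when $\|X\|\to\infty$.

Unbounded trajectories are better understood in continuous time. Kurdyka, Mostowski and
Parusi\'nski \cite{KMP} proved Thom's gradient conjecture, and Grandjean \cite{Gra} proved its
analogue at infinity: the radial projection of an escaping semi-algebraic gradient trajectory
has finite length. Ji and Telgarsky \cite{JT} obtained directional convergence for homogeneous
networks. Do, Jentzen and Kuckuck extended finite spherical length to all o-minimal structures
\cite{DJK1} and proved non-oscillation \cite{DJK2}; see also Ding \cite{Ding}. These theorems do
not apply to PALM. Its blocks are updated in turn, with unrelated and varying stepsizes. Hard
thresholding may change the supports at any iteration, and the stepsize for $D$ tends to zero.

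We prove a convergence theorem with no assumption on the iterates, the data or the starting
point (Theorem~\ref{thm:main}). It covers least squares problems with several bounded blocks and
one scale-free block, and it contains the results of \cite{BPS} for matrix and TT-based DL. Its
main consequences are the following (Theorem~\ref{thm:DL}).
\begin{itemize}
\item The dictionaries generated by PALM for matrix DL always have finite length. For the
algorithm PALM-DL-TT of \cite{BPS}, the last core always has finite length, so the dictionary
converges up to an orthogonal transformation. Neither algorithm is modified.
\item All TT cores have finite length if one safeguard is scaled by $1+\|X\|^2$. The same holds
for sPALM with two additional safeguards, which can be made inactive on any prescribed bounded
set.
\item Either the whole sequence converges to a critical point, or $X_k/\|X_k\|$ has finite
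length and, for some rational $\ell>0$, $\|X_k\|\asymp k^{1/(\ell+2)}$ while the objective
approaches its limit like $k^{-\ell/(\ell+2)}$.
\end{itemize}
We also show that the second alternative occurs on an open set of instances, and that a block
of the original sPALM may then rotate forever.

The plan of the proof is taken from \cite{KMP,Gra}: find a characteristic exponent $\ell$, and
use the rescaled objective plus a small power of the radius as a control function. A
radial-angular system with a general compact angular manifold appears in \cite{DJK1}. The new
part is the discrete, non-smooth, multi-block analysis. The dictionary is treated as an angular
variable, and Lemma~\ref{lem:step} computes the radial part of the decrease in one sweep with
its exact leading constant.

Section~\ref{sec:DL} states the problems and Section~\ref{sec:palm} the algorithms. The
convergence analysis is in Section~\ref{sec:conv} and is applied to DL in
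Section~\ref{sec:appl}. Section~\ref{sec:ex} contains the two examples, and
Section~\ref{sec:concl} lists what remains open.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm
and $\iota_S$ for the indicator function of $S$. The symbol $\partial$ denotes the Fr\'echet
subdifferential. A point $z$ is critical if $0\in\partial\Psi(z)$, which implies criticality in
the limiting sense of \cite{BST,BPS}. A sequence $\{z_k\}$ has finite length if
$\sum_k\|z_{k+1}-z_k\|<\infty$. Positive constants $c,C$ may change from line to line and may
depend on the sequence, but not on $k$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if
$cb\le a\le Cb$.

\section{The DL problem and a separable formulation}\label{sec:DL}
Let $\Omega_{n,m}$ and $\Theta_{n,m}$ be the sets of $n\times m$ matrices with unit and with
orthonormal columns, respectively. Let $\Gamma^{(\tau)}_{m,p}$ be the set of $m\times p$
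matrices with at most $\tau$ nonzero entries per column. For $Y\in\R^{n\times p}$, the matrix DL
problem is
\begin{equation}\label{eq:DL}
\min\ \|Y-DX\|^2\quad\mbox{s.t.}\quad D\in\Omega_{n,m},\ X\in\Gamma^{(\tau)}_{m,p}.
\end{equation}
In unfolded form, with $n=n_1n_2$ and TT-ranks $m_1,m_2$, the TT problem of \cite{BPS} is
\begin{equation}\label{eq:TT}
\begin{array}{c}
\min\ \|Y-DX\|^2\quad\mbox{with}\quad D=(I_{n_2}\otimes G_1)G_2G_3,\\[1mm]
G_1\in\Theta_{n_1,m_1},\quad G_2\in\Theta_{m_1n_2,m_2},\quad G_3\in\Omega_{m_2,m},\quad
X\in\Gamma^{(\tau)}_{m,p}.
\end{array}
\end{equation}
Both are instances of the minimization, over $z=(u,x)$ with $u=(u_1,\dots,u_q)$, of
\begin{equation}\label{eq:Psi}
\Psi(u,x)=H(u,x)+\sum_{i=1}^qf_i(u_i)+g(x),\qquad H(u,x)=\|y-A(u)x\|^2 ,
\end{equation}
under the following conditions, which are in force throughout.

\vskip 0.05in
{\sc Assumption B}
\begin{description}
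\item[(B1)] The matrix $A(u)$ is affine in each block $u_i$ when the other blocks are fixed.
\item[(B2)] Each $f_i$ is proper, lower semicontinuous and semi-algebraic, with bounded domain.
\item[(B3)] $g$ is proper, lower semicontinuous and semi-algebraic, and $g(tx)=g(x)$ for $t>0$.
\end{description}
\vskip 0.05in

For (\ref{eq:DL}) and (\ref{eq:TT}), $x$ and $y$ are the vectorizations of $X$ and $Y$,
$A(u)=I_p\otimes D$, and $f_i,g$ are indicator functions.

By lower semicontinuity, each $f_i$ is bounded below and $g\ge g(0)$. Let $J_i(u,x)$ be the
Jacobian of $A(u)x$ with respect to $u_i$, so that $\nabla_iH=2J_i^T(A(u)x-y)$. For $u,u'$ in
the bounded set $\prod_i\dom f_i$ we have
\begin{equation}\label{eq:J}
\begin{array}{c}
\|A(u)\|_2\le C,\qquad \|J_i(u,x)\|_2\le C\|x\|,\\[1mm]
\|J_i(u,x)-J_i(u',x')\|_2\le C\big(\|x\|\,\|u-u'\|+\|x-x'\|\big).
\end{array}
\end{equation}

\section{The PALM framework and a guarded sPALM}\label{sec:palm}
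Let $z_0\in\dom\Psi$. Denote by $z_k^i$ the point obtained from $z_k=(u_k,x_k)$ after the first
$i$ blocks have been updated, so that $z_k^0=z_k$ and $z_k^q=(u_{k+1},x_k)$. One sweep, with
stepsizes $\alpha_{k,i}$ and $\beta_k$, computes
\begin{align}
u_{k+1,i}&\in\argmin_v\Big\{f_i(v)+\langle\nabla_iH(z_k^{i-1}),v-u_{k,i}\rangle
+\frac{\|v-u_{k,i}\|^2}{2\alpha_{k,i}}\Big\},\quad i=1,\dots,q,\label{eq:ustep}\\
x_{k+1}&\in\argmin_x\Big\{g(x)+\langle\nabla_xH(z_k^q),x-x_k\rangle
+\frac{\|x-x_k\|^2}{2\beta_k}\Big\}.\label{eq:xstep}
\end{align}
The Lipschitz constants of the partial gradients are
$$
L_{k,i}=2\|J_i(z_k^{i-1})\|_2^2\le C\|x_k\|^2,\qquad L_{k,x}=2\|A(u_{k+1})\|_2^2\le C .
$$
We write $\Delta u_{k,i}=u_{k+1,i}-u_{k,i}$ and $\Delta x_k=x_{k+1}-x_k$. The \emph{angular
part} of $\Delta x_k$ is
$$
e_k=x_{k+1}-\frac{\|x_{k+1}\|}{\|x_k\|}\,x_k\qquad(e_k=0\mbox{ if }x_k=0).
$$
It satisfies $\|e_k\|\le2\|\Delta x_k\|$.

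\begin{definition}\label{def:adm}
A sequence generated by (\ref{eq:ustep})--(\ref{eq:xstep}) is \emph{admissible} if there are
$\delta\in(0,1)$, $\varepsilon\in(0,1]$ and $\kappa\ge1$ such that, for all $k$ and $i$,
\begin{gather*}
\Psi(z_k^i)\le\Psi(z_k^{i-1})-\frac{\delta\|\Delta u_{k,i}\|^2}{2\alpha_{k,i}},\qquad
\Psi(z_{k+1})\le\Psi(z_k^q)-\frac{\delta\|\Delta x_k\|^2}{2\beta_k},\tag{S1}\\
\frac1{\kappa(1+\|x_k\|^2)}\le\alpha_{k,i}\le\frac{\kappa}{1+L_{k,i}},\qquad
\frac1\kappa\le\beta_k\le\kappa,\tag{S2}\\
\|A(u_{k+1})e_k\|^2\le\frac{1-\delta}{2\beta_k}\|e_k\|^2
+\frac{\kappa\|\Delta x_k\|^2}{(1+\|x_k\|)^{\varepsilon}}.\tag{S3}
\end{gather*}
\end{definition}

We consider four methods. \emph{PALM}, as in \cite[Algorithms 1 and 4]{BPS}, uses
$$
\alpha_{k,i}=1/\max\{\eta_iL_{k,i},\mu_i\},\qquad \beta_k=1/\max\{\eta_xL_{k,x},\mu_x\},
$$
with $\eta_i,\eta_x>1$ and $\mu_i,\mu_x>0$. \emph{Scaled PALM} replaces each $\mu_i$,
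$i=1,\dots,q$, by $\mu_i(1+\|x_k\|^2)$.

In each block, \emph{sPALM} \cite[Algorithm 3]{BPS} starts from a Barzilai--Borwein trial
stepsize lying in a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$. It
multiplies this stepsize by $\rho\in(0,1)$ until the corresponding inequality in (S1) holds. The
parameters $\rho$ and $\delta$ may depend on the block. Finally, given $\kappa_0\ge1$ and
$\varepsilon\in(0,1]$, \emph{guarded sPALM} is sPALM with two changes:
\begin{description}
\item[(G1)] the trial stepsize of each $u_i$ is capped at $\kappa_0/(1+\|x_k\|^2)$;
\item[(G2)] the backtracking for $x$ continues until (S3), with $\kappa=\kappa_0$, also holds.
\end{description}
The new test needs one extra product with $A(u_{k+1})$. Both changes are inactive while
$\|x_k\|\le R$, provided that
\begin{equation}\label{eq:inactive}
\kappa_0\ge\max\Big\{\alpha_{\max}(1+R^2),\ 4(1+R)\sup_u\|A(u)\|_2^2\Big\},
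\end{equation}
where the supremum is over $\prod_i\dom f_i$.

\begin{proposition}\label{prop:adm}
Every sequence generated by PALM, scaled PALM or guarded sPALM is admissible. So is every
bounded sequence generated by sPALM.
\end{proposition}
\begin{proof}
By the descent lemma \cite[Lemma 2]{BST}, a block step with stepsize $\alpha$ and Lipschitz
constant $L$ decreases $\Psi$ by at least $\frac12(1/\alpha-L)$ times the squared step. Hence
(S1) holds if $\alpha L\le1-\delta$. Since $\|A(u_{k+1})e_k\|^2\le\frac12L_{k,x}\|e_k\|^2$,
condition (S3) holds if $\beta_kL_{k,x}\le1-\delta$.

For the two versions of PALM, this gives (S1) and (S3) with
$1-\delta=1/\min\{\eta_1,\dots,\eta_q,\eta_x\}$. Condition (S2) follows from the bounds on
$L_{k,i}$ and $L_{k,x}$. For guarded sPALM, each backtracking ends at the capped trial stepsize
or at a stepsize larger than $\rho(1-\delta)/L$. This gives the lower bounds in (S2), and (G1)
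gives the upper bound on $\alpha_{k,i}$. A bounded sPALM sequence is also a guarded sPALM
sequence for large $\kappa_0$, by (\ref{eq:inactive}).
\end{proof}

\section{Convergence without bounded iterates}\label{sec:conv}
Fix an admissible sequence. By (S1), $\Psi(z_k)$ decreases to a finite limit $\Psi_*$. Set
$\Phi_k=\Psi(z_k)-\Psi_*$. Since the $f_i$ and $g$ are bounded below, the products $A(u)x$ are
bounded over all the points $z_k^i$. The stepsizes are at most $\kappa$, so
\begin{equation}\label{eq:dec}
\Phi_k-\Phi_{k+1}\ge c\|z_{k+1}-z_k\|^2 ,
\end{equation}
and $z_{k+1}-z_k\to0$. The optimality conditions of (\ref{eq:ustep})--(\ref{eq:xstep}) show that
$(v_k,w_k)\in\partial\Psi(z_{k+1})$, where
\begin{equation}\label{eq:vw}
\begin{array}{l}
v_{k,i}=\nabla_iH(z_{k+1})-\nabla_iH(z_k^{i-1})-\Delta u_{k,i}/\alpha_{k,i},\\[1mm]
w_k=2A(u_{k+1})^TA(u_{k+1})\Delta x_k-\Delta x_k/\beta_k .
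\end{array}
\end{equation}

\subsection{One sweep in polar coordinates}
Write $x=r\xi$ with $r=\|x\|$, and put $\theta=(u,\xi)$. Let
$\Phi(r,\theta)=\Psi(u,r\xi)-\Psi_*$ if $\|\xi\|=1$, and $\Phi(r,\theta)=+\infty$ otherwise. By
(B3), only the term $H$ depends on $r$. We measure the angular and radial slopes by
$$
\sigma=\dist(0,\partial_\theta\Phi(r,\theta)),\qquad
E=-r\,\partial_rH(u,r\xi)=2\langle A(u)x,\,y-A(u)x\rangle .
$$
A subscript $k$ denotes the value at $z_k$. The angular and radial sizes of a sweep are
$$
a_k=\Big(\|e_k\|^2+\sum_{i=1}^q\frac{\|\Delta u_{k,i}\|^2}{\alpha_{k,i}}\Big)^{1/2},\qquad
b_k=r_{k+1}-r_k .
$$
Both tend to zero, by (S1).

\begin{lemma}\label{lem:step}
Suppose $r_k\to\infty$. For all large $k$, with $r=r_{k+1}$,
\begin{align}
&|E_{k+1}-rb_k/\beta_k|\le C(\|e_k\|+|b_k|/r),\label{eq:E1}\\
&\Phi_k-\Phi_{k+1}\ge ca_k^2+b_k^2/\beta_k-Cr^{-\varepsilon}b_k^2,\label{eq:E2}\\
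&\sigma_{k+1}+\dist(0,\partial\Psi(z_{k+1}))\le C(ra_k+|b_k|).\label{eq:E3}
\end{align}
\end{lemma}
\begin{proof}
We drop the index $k$ from $a,b,e,\beta$, and write $A=A(u_{k+1})$, $\Delta=\Delta x_k$,
$G=\nabla_xH(z_k^q)$ and $\lambda=r/r_k=1+O(1/r)$. From $e=r(\xi_{k+1}-\xi_k)$ we get
$$
\Delta=e+b\xi_k=\frac e\lambda+b\xi_{k+1},\qquad
\|\Delta\|^2=b^2+\frac{\|e\|^2}\lambda,\qquad
\langle x_{k+1},\Delta\rangle=rb+\frac{\|e\|^2}{2\lambda}.
$$
Since $Ax_k$ is bounded,
\begin{equation}\label{eq:AD}
A\Delta=Ae+(b/r_k)Ax_k=Ae+O(|b|/r).
\end{equation}

The function $g$ is constant on the open ray through $x_{k+1}$. Minimality in (\ref{eq:xstep})
along this ray gives $\langle x_{k+1},G+\Delta/\beta\rangle=0$. As
$\nabla_xH(z_{k+1})=G+2A^TA\Delta$, we find
$$
E_{k+1}=-\langle x_{k+1},\nabla_xH(z_{k+1})\rangle
=\langle x_{k+1},\Delta\rangle/\beta-2\langle Ax_{k+1},A\Delta\rangle .
$$
Here $Ax_{k+1}$ and $e$ are bounded, so (\ref{eq:E1}) follows from (\ref{eq:AD}).

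Next we compare $x_{k+1}$ with the competitor $\lambda x_k$ in (\ref{eq:xstep}). Since
$g(\lambda x_k)=g(x_k)$,
\begin{align*}
\Psi(z_{k+1})-\Psi(z_k^q)&=g(x_{k+1})-g(x_k)+\langle G,\Delta\rangle+\|A\Delta\|^2\\
&\le b\langle G,\xi_k\rangle-\frac{\|e\|^2}{2\lambda\beta}+\|A\Delta\|^2 .
\end{align*}
Moreover, $\langle G,x_k\rangle=-2\langle Ax_k,y-Ax_k\rangle=-E_{k+1}+O(\|A\Delta\|)$. Hence
(\ref{eq:E1}) and (\ref{eq:AD}) give
$$
b\langle G,\xi_k\rangle=-\frac{b^2}\beta+O\Big(\frac{\|e\|^2+b^2}r\Big),\qquad
\|A\Delta\|^2=\|Ae\|^2+O\Big(\frac{\|e\|^2+b^2}r\Big).
$$
Using (S3), we obtain
$$
\Psi(z_{k+1})-\Psi(z_k^q)\le-\frac{\delta}{2\beta}\|e\|^2-\frac{b^2}\beta
+Cr^{-\varepsilon}(\|e\|^2+b^2).
$$
Adding the inequalities (S1) for the blocks $u_i$ proves (\ref{eq:E2}).

It remains to estimate (\ref{eq:vw}). By (S2),
$$
\|\Delta u_{k,i}\|\le Ca,\qquad \|\Delta u_{k,i}\|/\alpha_{k,i}\le Cra,\qquad
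L_{k,i}^{1/2}\|\Delta u_{k,i}\|\le Ca .
$$
By (B1), the last bound shows that each update of a block $u_j$ changes $A(u)x$ by at most $Ca$.
With (\ref{eq:AD}), the residual $A(u)x-y$ therefore changes by at most $C(a+|b|/r)$ between
$z_k^{i-1}$ and $z_{k+1}$. Between the same points, $J_i$ changes by at most $C(ra+|b|)$, by
(\ref{eq:J}). The residual is bounded and $\|J_i\|_2\le Cr$, so $\|v_k\|\le C(ra+|b|)$. Also,
$\|w_k\|\le C(a+|b|)$. This bounds the second term of (\ref{eq:E3}).

The vector $\xi_{k+1}$ is normal to the unit sphere. Hence
$(v_k,rw_k+t\xi_{k+1})\in\partial_\theta\Phi(r,\theta_{k+1})$ for every real $t$. For
$t=rb/\beta$ the second component is $2rA^TA\Delta-re/(\lambda\beta)$, whose norm is at most
$C(ra+|b|)$ by (\ref{eq:AD}). This bounds $\sigma_{k+1}$.
\end{proof}

\subsection{Semi-algebraic inequalities}
The functions $\Phi,\sigma,E$ are semi-algebraic on the semi-algebraic set
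$$
\mathcal Z=\{(r,\theta):\ r\ge1,\ 0<\Phi(r,\theta)<\infty,\
\partial_\theta\Phi(r,\theta)\ne\emptyset\},
$$
and $\theta$ is bounded on $\mathcal Z$. An \emph{arc} is a semi-algebraic map defined for small
$s>0$. We write $O(s^+)$ for a quantity that is $O(s^\chi)$ as $s\downarrow0$, for some
$\chi>0$. Besides the Tarski--Seidenberg theorem, we use the following standard facts
\cite{BCR,vdD}.
\begin{itemize}
\item \emph{Choice.} A semi-algebraic family of sets indexed by $s$ is either empty for all
small $s$, or admits an arc that selects a point of each set. Below, the first case always makes
the claim void, and we ignore it.
\item \emph{Curve selection.} If $T:\mathcal Z\to\R^d$ is semi-algebraic, every point in the
closure of $T(\mathcal Z)$ is the limit of $T$ along an arc in $\mathcal Z$.
\item \emph{Puiseux expansion.} A real arc $\varphi$ is $C^1$ for small $s$. Unless it vanishes
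for all small $s$, there are $c_0\ne0$ and a rational $\chi$ with $\varphi\sim c_0s^\chi$ and
$s\varphi'=\varphi\,(\chi+O(s^+))$. In particular, $s\varphi'=O(s^+)$ if $\varphi$ is bounded.
\end{itemize}
If $f$ is semi-algebraic and $z(s)$ is an arc in $\dom f$, then
$(f\circ z)'=\langle v,z'\rangle$ for all small $s$ and all $v\in\partial f(z(s))$. Indeed, both
$z$ and $f\circ z$ are differentiable, and the subgradient inequality applies on both sides of
$s$. We apply this to $\Phi-H$, which depends only on $\theta$, and use $s\theta'=O(s^+)$. Along
every arc in $\mathcal Z$ we obtain
\begin{equation}\label{eq:chain}
s\Phi'+E\,\frac{sr'}{r}=\sigma\,O(s^+).
\end{equation}

Items (i)--(iii) below are non-smooth counterparts of estimates in \cite{KMP,Gra}. Item (iv) is
the usual KL inequality, proved as in \cite{Kur}.

\begin{lemma}\label{lem:sa}
The following statements hold, with exponents $\nu\in(0,1/2]$.
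\begin{description}
\item[(i)] Suppose that $\Phi\to0$ and $(\sigma+|E|)/\Phi$ is bounded along a sequence in
$\mathcal Z$. Then, for some rational $\ell>0$, the values of $r^\ell\Phi$ along the sequence
have a cluster point in $(0,\infty)$.
\item[(ii)] There are an integer $N\ge1$ and $\nu$ such that $\sigma+|E|\ge\Phi^{1-\nu}$ at all
points of $\mathcal Z$ where $\Phi\le r^{-N}$ and $\Phi$ is small enough.
\item[(iii)] Let $\ell>0$ be rational, $\gamma>0$ and $F=r^\ell\Phi$. There are a rational
$\omega\in(0,\varepsilon]$, $R\ge1$ and $\nu$ such that, at all points of $\mathcal Z$ with
$r\ge R$,
\begin{align}
|E-\ell\Phi|&\le r^{-\omega}(\Phi+\sigma)&&\mbox{if }\gamma/4\le F\le4\gamma,\label{eq:BL}\\
(F-\gamma)^{1-\nu}&\le r^\ell\sigma+r^{-\omega/2}&&\mbox{if $F-\gamma>0$ is small enough}.
\label{eq:LF}
\end{align}
\item[(iv)] For each $R$ there is $\nu$ such that
$\dist(0,\partial\Psi(z))\ge(\Psi(z)-\Psi_*)^{1-\nu}$ whenever $\|x\|\le R$ and
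$\Psi(z)-\Psi_*>0$ is small enough.
\end{description}
\end{lemma}
\begin{proof}
Let $\Lambda$ be the set of reals $\ell$ such that $(0,t,\ell)$ lies in the closure of the image
of $\mathcal Z$ under $(\Phi,\sigma/\Phi,E/\Phi)$, for some real $t$. This set is
semi-algebraic. Consider an arc on which $\Phi\to0$, $\sigma/\Phi$ is bounded and
$E/\Phi\to\ell$. Write $\Phi\sim c_1s^{\chi_1}$ and $r\sim c_2s^{-\chi_2}$, with rational
$\chi_1>0$ and $\chi_2\ge0$. Dividing (\ref{eq:chain}) by $\Phi$ and letting $s\downarrow0$
gives $\chi_1=\ell\chi_2$. Hence, on every such arc,
\begin{equation}\label{eq:arc}
\ell\mbox{ is a positive rational},\qquad r\to\infty,\qquad
r^\ell\Phi\to c_1c_2^\ell\in(0,\infty).
\end{equation}
By curve selection, $\Lambda$ consists of positive rationals. Being semi-algebraic, it is finite.

(i) Pass to a subsequence on which $\sigma/\Phi$ converges and $E/\Phi\to\ell$, so that
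$\ell\in\Lambda$. Pass to a further subsequence on which $r^\ell\Phi/(1+r^\ell\Phi)$ converges.
Curve selection gives an arc on which $\Phi$ and these three functions have the same limits as
on the subsequence. Now apply (\ref{eq:arc}).

(ii) Take $N$ larger than every element of $\Lambda$. Let $M(s)$ be the infimum of $\sigma+|E|$
over the points with $\Phi=s\le r^{-N}$. Choose an arc of such points with
$\sigma+|E|\le M(s)+s$. If $(\sigma+|E|)/\Phi$ were bounded on this arc, (\ref{eq:arc}) would
give $r^N\Phi\to\infty$, which is false. So $M(s)+s\ge cs^{1-2\nu}$ for some $\nu\in(0,1/2]$,
and $M(s)\ge s^{1-\nu}$ for small $s$.

(iii) Among the points with $r=1/s$ and $\gamma/4\le F\le4\gamma$, choose an arc on which
$\min\{1,|E-\ell\Phi|/(\Phi+\sigma)\}$ is at least half of its supremum. On this arc
$\Phi\asymp s^\ell$, so $s\Phi'=\Phi(\ell+O(s^+))$, while $sr'/r=-1$. By (\ref{eq:chain}),
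$\ell\Phi-E=(\Phi+\sigma)O(s^+)$. The supremum is therefore $O(s^+)$, which proves
(\ref{eq:BL}) for suitable $\omega$ and $R$.

Now let $M(s)$ be the infimum of $r^\ell\sigma+r^{-\omega/2}$ over the points with $r\ge R$ and
$F=\gamma+s$. Choose an arc of such points on which this function is at most $M(s)+s$. By
(\ref{eq:chain}) and (\ref{eq:BL}),
$$
s=sF'=r^\ell\sigma\,O(s^+)+r^\ell(\ell\Phi-E)\frac{sr'}r
\le r^\ell\sigma\,O(s^+)+(4\gamma+r^\ell\sigma)\,r^{-\omega}\Big|\frac{sr'}r\Big| .
$$
Since $r^{-\omega/2}$ is a bounded arc,
$$
r^{-\omega}|sr'/r|=(2/\omega)\,r^{-\omega/2}\,|s(r^{-\omega/2})'|=r^{-\omega/2}O(s^+).
$$
Thus $s\le(M(s)+s)\,O(s^+)$, and (\ref{eq:LF}) follows as in (ii).

(iv) Let $M(s)$ be the infimum of $\dist(0,\partial\Psi)$ over the points with $\|x\|\le R$ and
$\Psi=\Psi_*+s$ at which $\partial\Psi\neq\emptyset$. Choose an arc $z(s)$ of such points that
comes within $s$ of this infimum. It is bounded, so
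$s=s(\Psi\circ z)'\le(M(s)+s)\|sz'\|=(M(s)+s)\,O(s^+)$.
\end{proof}

We shall sum steps with the following form of \L{}ojasiewicz's argument.

\begin{lemma}\label{lem:sum}
Let $\nu\in(0,1/2]$, $K>0$ and $\phi(t)=t^\nu+\sqrt t$. If $V\ge V'\ge0$ and $d\ge0$ satisfy
$d\,(V')^{1-\nu}\le K(V-V')$ and $d\le K\sqrt V$, then $d\le(2K/\nu)(\phi(V)-\phi(V'))$.
\end{lemma}
\begin{proof}
If $V=0$, then $d=0$. If $V'\ge V/2>0$, concavity gives
$d\le2KV^{\nu-1}(V-V')\le(2K/\nu)(V^\nu-(V')^\nu)$. If $V'<V/2$, then
$d\le K\sqrt V\le4K(\sqrt V-\sqrt{V'})$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let Assumption~B hold and let $\{z_k\}$ be admissible. Exactly one of the following occurs.
\begin{description}
\item[(a)] The sequence $\{z_k\}$ has finite length and converges to a critical point of $\Psi$.
\item[(b)] $\|x_k\|\to\infty$ and, with $\xi_k=x_k/\|x_k\|$ and the sum taken over large $k$,
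\begin{equation}\label{eq:length}
\sum_k\Big(\|\xi_{k+1}-\xi_k\|
+\sum_{i=1}^q\frac{\|u_{k+1,i}-u_{k,i}\|}{\|x_k\|\sqrt{\alpha_{k,i}}}\Big)<\infty .
\end{equation}
Moreover, there are a rational $\ell>0$ and a real $\gamma>0$ such that
\begin{gather}
\Psi(z_k)-\Psi_*\sim\gamma\|x_k\|^{-\ell},\qquad
\|x_k\|^{\ell+2}\sim\ell(\ell+2)\gamma\sum_{j<k}\beta_j\asymp k,\label{eq:rates}\\
\min_{k<j\le2k}\dist(0,\partial\Psi(z_j))=o\big(k^{-\ell/(\ell+2)}\big).\label{eq:stat}
\end{gather}
\end{description}
In both cases, every block $u_i$ with $\sup_k\alpha_{k,i}\|x_k\|^2<\infty$ has finite length.
\end{theorem}
\begin{proof}
Suppose first that $\|x_k\|\le R$ for infinitely many $k$. This case is the classical argument of
\cite{ABS,BST}. Put $d_k=\|z_{k+1}-z_k\|$. Whenever $k$ is large and $\|x_k\|\le R+1$, the
stepsizes are bounded below and (\ref{eq:vw}) gives
$\dist(0,\partial\Psi(z_{k+1}))\le Cd_k$. Then $\Phi_{k+1}^{1-\nu}\le Cd_k$ by
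Lemma~\ref{lem:sa}(iv), applied with $R+2$. By (\ref{eq:dec}) and Lemma~\ref{lem:sum},
$d_k\le C(\phi(\Phi_k)-\phi(\Phi_{k+1}))$. Start from a large $k_0$ with $\|x_{k_0}\|\le R$ and
$C\phi(\Phi_{k_0})\le1$. By induction, $\|x_k\|\le R+1$ for all $k\ge k_0$, and
$\sum d_k<\infty$. Let $z^*$ be the limit. Passing to the limit in (\ref{eq:ustep}) with lower
semicontinuity gives
$$
f_i(u_i^*)\le f_i(v)+\langle\nabla_iH(z^*),v-u_i^*\rangle+C\|v-u_i^*\|^2\quad\mbox{for all }v,
$$
and likewise for $g$. Hence $0\in\partial\Psi(z^*)$, and (a) holds.

From now on $r_k\to\infty$. Then $\Phi_k>0$ for all $k$, since otherwise (\ref{eq:dec}) would
make the sequence eventually constant. By (\ref{eq:E3}), $(r_k,\theta_k)\in\mathcal Z$ for large
$k$. Throughout, $k$ is large and $r=r_{k+1}$.

\emph{Step 1: the exponent $\ell$.} Put $S_k=\sigma_k+|E_k|$ and $h_k=\log(r_{k+1}/r_k)$. We have
$|h_k|\le2|b_k|/r$, and $S_{k+1}\le Cr(a_k+|b_k|)$ by (\ref{eq:E1}) and (\ref{eq:E3}). Therefore
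(\ref{eq:E2}) gives
\begin{equation}\label{eq:Sh}
\Phi_k-\Phi_{k+1}\ge c(a_k+|b_k|)^2\ge cS_{k+1}|h_k| .
\end{equation}
Suppose that $S_k/\Phi_k\to\infty$, and take $N$ from Lemma~\ref{lem:sa}(ii). Since $h_k\to0$,
$$
\Phi_k\ge\Phi_{k+1}\big(1+2(N+1)|h_k|\big)\ge\Phi_{k+1}\exp((N+1)h_k).
$$
Thus $r_k^{N+1}\Phi_k$ is eventually nonincreasing, and $\Phi_k\le r_k^{-N}$ for large $k$.
Lemma~\ref{lem:sa}(ii) and (\ref{eq:Sh}) now give
$|h_k|\Phi_{k+1}^{1-\nu}\le C(\Phi_k-\Phi_{k+1})$ and $|h_k|\le C\sqrt{\Phi_k}$. By
Lemma~\ref{lem:sum}, $\sum|h_k|<\infty$, which contradicts $r_k\to\infty$.

So $S_k/\Phi_k$ is bounded along a subsequence. By Lemma~\ref{lem:sa}(i), there is a rational
$\ell>0$ such that $F_k=r_k^\ell\Phi_k$ has a cluster point $\gamma\in(0,\infty)$. Take
$\omega,\nu$ from Lemma~\ref{lem:sa}(iii), and set
$$
\mu=\omega/2,\qquad W_k=F_k+r_k^{-\mu}.
$$

\emph{Step 2: decrease of $W_k$.} We claim that, if $\gamma/4\le F_{k+1}\le4\gamma$, then
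\begin{equation}\label{eq:W}
W_k-W_{k+1}\ge c\big(r^\ell a_k^2+r^{-\ell-2-\mu}\big).
\end{equation}
Put $T_k=r^{-\ell-1}+a_k$. Recall that $\Phi_{k+1}\asymp r^{-\ell}$ and
$\omega\le\varepsilon\le1$. Combining (\ref{eq:E1}), (\ref{eq:BL}) and (\ref{eq:E3}) gives
$|b_k/\beta_k-\ell\Phi_{k+1}/r|\le Cr^{-\omega}(T_k+|b_k|)$. The term in $|b_k|$ on the right can
be absorbed, and so
\begin{equation}\label{eq:b}
|b_k|\le CT_k,\qquad \Big|\frac{b_k}{\beta_k}-\frac{\ell\Phi_{k+1}}r\Big|\le Cr^{-\omega}T_k .
\end{equation}
Since $(r/r_k)^\ell-1=\ell b_k/r+O(b_k^2/r^2)$, inequalities (\ref{eq:E2}) and (\ref{eq:b}) yield
\begin{align*}
r_k^{-\ell}(F_k-F_{k+1})&=\Phi_k-\Phi_{k+1}-\big((r/r_k)^\ell-1\big)\Phi_{k+1}\\
&\ge ca_k^2+b_k\Big(\frac{b_k}{\beta_k}-\frac{\ell\Phi_{k+1}}r\Big)-Cr^{-\varepsilon}b_k^2
\ \ge\ ca_k^2-Cr^{-\omega}T_k^2 .
\end{align*}
By convexity of $t\mapsto t^{-\mu}$, by (\ref{eq:b}), and because $T_k/r\le r^\ell T_k^2$,
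$$
r_k^{-\mu}-r^{-\mu}\ge\mu r^{-\mu-1}b_k\ge cr^{-\ell-2-\mu}-Cr^{\ell-\omega}T_k^2 .
$$
The last two displays give
$$
W_k-W_{k+1}\ge c\big(r^\ell a_k^2+r^{-\ell-2-\mu}\big)
-Cr^{-\omega}\big(r^\ell a_k^2+r^{-\ell-2}\big).
$$
As $\mu<\omega$, this proves (\ref{eq:W}).

\emph{Step 3: $F_k\to\gamma$.} Since $\Phi_{k+1}\le\Phi_k$ and $r/r_k\to1$, we have
$W_{k+1}\le(1+o(1))W_k$. Fix $t\in[\gamma/2,2\gamma]$. If $W_k\le t<W_{k+1}$ for a large $k$, then
$\gamma/4\le F_{k+1}\le4\gamma$, and (\ref{eq:W}) is contradicted. So, for large $k$, the
inequality $W_k\le t$ persists once it holds. Now $\gamma$ is a cluster point of $\{W_k\}$. Hence
eventually $W_k\le t$ if $t>\gamma$, and eventually $W_k>t$ if $t<\gamma$. Thus $W_k\to\gamma$
and $F_k\to\gamma$, which is the first relation in (\ref{eq:rates}). Consequently (\ref{eq:W})
and (\ref{eq:b}) hold for all large $k$, and $V_k=W_k-\gamma$ decreases to $0$.

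\emph{Step 4: finite length.} By (\ref{eq:LF}), (\ref{eq:E3}), (\ref{eq:b}) and $\nu\le1/2$,
$$
V_{k+1}^{1-\nu}\le\max\{F_{k+1}-\gamma,0\}^{1-\nu}+r^{-\mu/2}
\le r^\ell\sigma_{k+1}+2r^{-\mu/2}\le C\big(r^{\ell+1}a_k+r^{-\mu/2}\big).
$$
Put $d_k=a_k/r$. We have $2a_kr^{-1-\mu/2}\le r^\ell a_k^2+r^{-\ell-2-\mu}$. So (\ref{eq:W}) gives
$$
d_kV_{k+1}^{1-\nu}\le C(V_k-V_{k+1}),\qquad d_k\le C\sqrt{V_k}.
$$
By Lemma~\ref{lem:sum}, $\sum d_k<\infty$. This is (\ref{eq:length}), because
$\|\xi_{k+1}-\xi_k\|=\|e_k\|/r$. The last assertion of the theorem follows at once.

\emph{Step 5: rates.} By (\ref{eq:b}), $b_k\ge-Ca_k$, so $h_k\ge-Cd_k$. Hence $r_j\le Cr_k$ for
all $j\le k$. Again by (\ref{eq:b}),
$$
r_{k+1}^{\ell+2}-r_k^{\ell+2}=(\ell+2)(1+o(1))r^{\ell+1}b_k
=(1+o(1))\ell(\ell+2)\gamma\beta_k+O(r^{\ell+2-\omega}d_k).
$$
The error terms with indices below $k$ add up to $O(r_k^{\ell+2-\omega})$. Summation therefore
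proves the second relation in (\ref{eq:rates}).

Finally, $\sum_{j=k}^{2k-1}r_{j+1}^\ell a_j^2\le CV_k\to0$ by (\ref{eq:W}), and
$r_{j+1}^{\ell+2}\asymp k$ in this range. So one of these indices satisfies
$a_j=o(r_k^{-\ell-1})$. For this index, (\ref{eq:E3}) and (\ref{eq:b}) give
$\dist(0,\partial\Psi(z_{j+1}))=o(r_k^{-\ell})$, which is (\ref{eq:stat}).
\end{proof}

\section{Application to matrix and tensor-train DL}\label{sec:appl}
PALM applied to (\ref{eq:TT}) is the algorithm PALM-DL-TT of \cite{BPS}. We write $G_{i,k}$ for
the $k$th iterate of the core $G_i$, and $D_k$ for the corresponding dictionary. As in
\cite{BPS}, the starting point is feasible.

\begin{theorem}\label{thm:DL}
The following statements hold for every $Y$ and every starting point.
\begin{description}
\item[(i)] For PALM, scaled PALM and guarded sPALM applied to (\ref{eq:DL}), the sequence
$\{D_k\}$ has finite length.
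\item[(ii)] For PALM-DL-TT, the sequences $\{G_{3,k}\}$ and $\{D_k^TD_k\}$ have finite length.
There are a matrix $D_*\in\Omega_{n,m}$ and orthogonal matrices $U_k$ such that $U_kD_k\to D_*$.
\item[(iii)] For scaled PALM and guarded sPALM applied to (\ref{eq:TT}), all three cores and
$\{D_k\}$ have finite length.
\end{description}
In each case, either the whole sequence has finite length and converges to a critical point, or
$\|X_k\|\to\infty$. In the latter event, $X_k/\|X_k\|$ has finite length,
(\ref{eq:rates})--(\ref{eq:stat}) hold, and the limit dictionary has a linearly dependent set of
at most $\tau$ atoms.
\end{theorem}
\begin{proof}
The sequences are admissible by Proposition~\ref{prop:adm}, so Theorem~\ref{thm:main} applies.
For scaled PALM and guarded sPALM, $\alpha_{k,i}\|x_k\|^2$ is bounded for every $i$ by
construction. For PALM, recall that $Q_k=(I_{n_2}\otimes G_{1,k})G_{2,k}$ has orthonormal
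columns. Hence the Lipschitz constant of the block $G_3$, like that of the block $D$ in
(\ref{eq:DL}), is $2\|X_k\|_2^2\ge2\|X_k\|^2/m$. So $\alpha_{k,i}\|x_k\|^2\le m/2$ for these
blocks. This proves all the claims on the finite length of blocks.

The dictionary is a Lipschitz function of the cores on their compact domain, which completes
(iii). In (ii), $D_k^TD_k=G_{3,k}^TG_{3,k}$, and we choose $U_k$ with $U_kQ_k=Q_0$. Then
$U_kD_k=Q_0G_{3,k}$ converges.

If $\|X_k\|\to\infty$, the limit $\Xi$ of $X_k/\|X_k\|$ is a nonzero element of
$\Gamma^{(\tau)}_{m,p}$. Since $D_kX_k$ is bounded, the limit dictionary $D_*$ satisfies
$D_*\Xi=0$.
\end{proof}

\begin{remark}
{\rm The proof is unchanged for the higher order TT models of \cite{BPS}, with the last core in
place of $G_3$. It also covers the penalty $g(X)=\lambda\|X\|_0$, with no box constraint on $X$.

A further instance is the canonical polyadic approximation of a tensor, with factor matrices
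$u_i$ having unit columns and with weight vector $x$. Here $L_{k,i}\ge2\|x_k\|_\infty^2$. So the
normalized factors generated by PALM always have finite length, even for tensors that have no
best approximation \cite{dSL}.}
\end{remark}

\section{Two examples}\label{sec:ex}

\subsection{Divergence on an open set}
The first example shows that alternative (b) is not exceptional. The obstruction is a sign that
a descent method cannot change, in the spirit of the spurious valleys of \cite{LRG}.

\begin{proposition}\label{prop:open}
Let $n=3$, $m=4$, $p=6$ and $\tau=2$. Fix $\delta\in(0,1)$ and $\bar\beta>0$. There is a nonempty
open subset of $\R^{3\times6}\times\Omega_{3,4}\times\Gamma^{(2)}_{4,6}$ with the following
property. If $(Y,D_0,X_0)$ belongs to it, every admissible sequence for (\ref{eq:DL}) that
satisfies (S1) with this $\delta$ and has $\beta_k\le\bar\beta$ falls under alternative (b). The
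same is true for (\ref{eq:TT}) with $n_1=m_1=m_2=3$ and $n_2=1$.
\end{proposition}
\begin{proof}
Indices $i,j\in\{1,2,3\}$ are taken modulo $3$. Split each $Z\in\R^{3\times6}$ into three
$3\times2$ blocks $Z^i$. Let $\mathbf n_i(Z)$ be the cross product of the columns of $Z^i$, and
put $P(Z)=\det[\mathbf n_1,\mathbf n_2,\mathbf n_3]$. Call $X$ \emph{triangular} if its $i$th
pair of columns is supported in rows $i+1,i+2$, and let $X^i$ be the corresponding $2\times2$
block. For $Z=DX$ we then have $Z^i=[d_{i+1},d_{i+2}]X^i$, where $d_j$ are the atoms. Hence
$\mathbf n_i=\det(X^i)\,d_{i+1}\times d_{i+2}$ and
\begin{equation}\label{eq:P}
P(DX)=\det[d_1,d_2,d_3]^2\prod_i\det X^i .
\end{equation}
Conversely, every $Z$ with $P(Z)\ne0$ has this form, with $d_j$ parallel to
$\mathbf n_{j+1}\times\mathbf n_{j+2}$ and $d_4$ arbitrary.

Take a unit vector $\mathbf e$ and three pairwise nonparallel unit vectors
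$\mathbf c_i\perp\mathbf e$. Define $\bar Z$ by $\bar Z^i=[\mathbf c_i,\mathbf c_i+\mathbf e]$.
Its normals $\mathbf c_i\times\mathbf e$ are pairwise nonparallel and orthogonal to $\mathbf e$.
Adding $t\,\mathbf e\times\mathbf c_1$ to the second column adds $t\mathbf e$ to $\mathbf n_1$.
So $P$ takes both signs arbitrarily near $\bar Z$.

Let $B$ be the closed ball about $\bar Z$ of small radius $\epsilon$. Suppose $X$ is triangular
and $Z=DX\in B$. The normals of $Z$ are nonzero and pairwise nonparallel, so each $X^i$ is
invertible. Since $d_j\perp\mathbf n_i$ for $i\ne j$, each of $d_1,d_2,d_3$ is within
$O(\epsilon)$ of $\pm\mathbf e$. If $z=td+t'd'$ is a column of $Z$, expressed in its two atoms,
then $|t|=\|z\times d'\|/\|d\times d'\|$. Hence all entries of all the $X^i$ are at least
$c/\epsilon$ in modulus.

Consider the triples with $X_0$ triangular,
$$
\|Y-\bar Z\|<\epsilon/3,\qquad\|D_0X_0-\bar Z\|<\epsilon/3,\qquad P(Y)<0<P(D_0X_0).
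$$
They form a nonempty set. It is open, because each column of $X_0$ has exactly two nonzero
entries. By (S1), all the products $D_kX_k$ and $D_{k+1}X_k$ lie in $B$, and
$\|X_{k+1}-X_k\|^2\le2\bar\beta\epsilon^2/\delta$. For small $\epsilon$, no nonzero entry can
vanish in one step. By induction, every $X_k$ is triangular. For $X$ on the segment from $X_k$ to
$X_{k+1}$, the product $D_{k+1}X$ stays in $B$. So no $\det X^i$ changes sign, and
$P(D_kX_k)\ge0$ for all $k$ by (\ref{eq:P}).

Suppose that (a) holds, with limit $(D,X)$, and put $Z=DX\in B$ and $R=Y-Z$. Criticality in $X$
gives $R^i=\mathbf n_i\lambda_i^T$ with $\lambda_i\in\R^2$. The $j$th column of $RX^T$ is then a
combination of the two normals $\mathbf n_i$, $i\ne j$, whose coefficients are entries of the
vectors $X^i\lambda_i$. This column is orthogonal to $d_j$. By criticality in $D$ it is also
parallel to $d_j$, so it vanishes. Hence $X^i\lambda_i=0$ for all $i$, and $R=0$. This contradicts
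$P(Y)<0\le P(Z)$.

In the TT case, $D=QG_3$ with $Q$ orthogonal. Criticality in $G_3$ is then criticality in $D$,
and the same proof applies.
\end{proof}

By Proposition~\ref{prop:adm}, the sequences of the original sPALM are also unbounded on such an
open set, with $\bar\beta=\alpha_{\max}$.

\subsection{The angular test cannot be omitted}
The second example satisfies Assumption~B, although it is not a DL problem. The decrease due to
radial motion lets the Armijo test accept steps that overshoot in the angular direction, and the
overshoots add up.

\begin{proposition}\label{prop:rot}
Let $\rho(2-\delta)>1$ and $0<\alpha_{\min}\le\alpha_{\max}$. There are a problem satisfying
Assumption~B, with a block $v$ constrained to the unit circle, and an open set of starting
points, for which the following holds. Whatever the trial stepsizes in
$[\alpha_{\min},\alpha_{\max}]$, the sPALM sequence satisfies (S1) and (S2), the stepsizes of $v$
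are of order $\|x_k\|^{-2}$, and $\{v_k\}$ accumulates at every point of the circle.
\end{proposition}
\begin{proof}
Take the blocks $u\in\R$, $v\in\R^2$, $x\in\R^2$, in this order. Let $v^\perp$ be $v$ rotated by
$\pi/2$, and put $s=\langle v,x\rangle$ and $w=\langle v^\perp,x\rangle$. Consider
$$
H=(1-us)^2+w^2,\qquad f_1(u)=2u+\iota_{[-1,1]}(u),\qquad f_2=\iota_{\{\|v\|=1\}},\qquad g=0 .
$$
Let $\vartheta=(\rho(2-\delta)-1)/2\in(0,1/2)$. Multiplying $\Psi$ by a constant has the same
effect as multiplying all stepsizes by it. We may therefore assume
$(2\alpha_{\min}-1)\vartheta\ge1$. Put
$$
\zeta=u-s^{-1}+s^{-2},\qquad \eta=\frac1{4\sqrt{\alpha_{\max}}},\qquad
K=\frac{8\sqrt{\alpha_{\max}}}\delta .
$$
We show that, for large $s_0$, one sweep preserves the region
\begin{equation}\label{eq:inv}
s\ge s_0,\qquad|\zeta|\le s^{-3},\qquad2\vartheta^2\eta\le s^2w\le K .
\end{equation}
This region has nonempty interior. In it, $G=u(1-us)=s^{-2}(1+O(1/s))$. All $O$-terms are
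uniform over the region and over stepsizes $\alpha\le\alpha_{\max}$.

\emph{The $u$-step.} As a function of $u$, the objective is $s^2\zeta^2$ plus a constant. A step
multiplies $\zeta$ by $1-t$, where $t=2\alpha s^2$, and does not reach the ends of $[-1,1]$. For
$\zeta\ne0$, (S1) holds exactly when $t\le2-\delta$. The trial step is therefore rejected, and
the accepted one has $\rho(2-\delta)<t\le2-\delta$. So $|\zeta|$ shrinks at least by the factor
$1-\delta$. For $\zeta=0$ the step is void, and we may record its stepsize as $s^{-2}$.

\emph{The $v$-step.} We have
$$
v-\alpha\nabla_vH=(1+2\alpha Gs-2\alpha w^2)\,v+2\alpha w(s+G)\,v^\perp .
$$
So $v$ turns by the angle $\varphi=2\alpha ws(1+O(1/s))$. The new coordinates of $x$ are
$$
w'=w\cos\varphi-s\sin\varphi=(1-t)w,\qquad s'=(s^2+w^2-w'^2)^{1/2},
$$
where now $t=2\alpha s^2(1+O(1/s))$. The term $(1-us)^2$ changes by $O(s^{-3})|w^2-w'^2|$. Hence
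$H$ decreases by $t(2-t)w^2(1+O(1/s))$, while $\|\Delta v\|^2/(2\alpha)=tw^2(1+O(1/s))$. Thus
(S1) reads $2-t\ge\delta(1+O(1/s))$. The trial step is rejected, and the accepted one has
$1+\vartheta\le t\le2-\delta/2$. Consequently,
$$
\vartheta w\le-w'\le(1-\delta/2)w,\qquad 0\le s'-s=O(s^{-5}),\qquad \varphi\asymp s^{-3}.
$$

\emph{The $x$-step.} Let $G'=u(1-us')=s^{-2}(1+O(1/s))$. The step gives $s^+=s'+2\beta G'$ and
$w^+=(2\beta-1)|w'|$, and (S1) reads
$$
2\beta(u^2G'^2+w'^2)\le(2-\delta)(G'^2+w'^2).
$$
A rejected stepsize exceeds $1-\delta/2$. So the accepted one satisfies $2\beta-1\ge2\vartheta$,
and $s^+-s\asymp s^{-2}$. The test also gives
$$
w^+\le|w'|+\min\{2G'^2/|w'|,\,2\alpha_{\max}|w'|\}\le(1-\delta/2)w+2\sqrt{\alpha_{\max}}\,G' .
$$
By the choice of $K$, the upper bound on $s^2w$ is preserved. If $s^2w\le\eta$, the trial step
passes the test, and $w^+\ge(2\alpha_{\min}-1)\vartheta w\ge w$. Otherwise
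$s^2w^+\ge2\vartheta^2\eta$. So the lower bound is preserved too. Finally,
$|\zeta^+|\le(1-\delta)s^{-3}+O(s^{-4})\le(s^+)^{-3}$.

Thus (\ref{eq:inv}) is invariant and $s_k\to\infty$. The stepsizes of $u$ and $v$ are of order
$s_k^{-2}\asymp\|x_k\|^{-2}$, and $\beta_k\asymp1$, so (S2) holds. The angles $\varphi_k$ are
positive, tend to zero, and satisfy $\varphi_k\asymp(s_{k+1}-s_k)/s_k$. Their sum diverges, which
proves the claim.
\end{proof}

For $\varepsilon=0$ and large $\kappa$, condition (S3) is void. Proposition~\ref{prop:rot}
therefore shows that Theorem~\ref{thm:main}, which holds for every $\varepsilon\in(0,1]$, fails
for $\varepsilon=0$.

\section{Conclusions}\label{sec:concl}
The boundedness hypothesis in the convergence theory of PALM for DL can fail on open sets of
instances, but it is not needed for the dictionary. In the matrix case the dictionary always has
finite length, and diverging coefficients have a limiting direction and an exact power law. The
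same analysis covers the TT model and a guarded version of sPALM.

Three questions remain open when the coefficients diverge. For PALM-DL-TT with unscaled
safeguards, we obtain only the weighted bound (\ref{eq:length}) for $G_1$ and $G_2$, so the
dictionary is shown to converge only up to an orthogonal transformation. We do not know whether
the rotation in Proposition~\ref{prop:rot} can occur for the original sPALM on (\ref{eq:DL})
itself. Finally, we make no claim on the convergence of the products $D_kX_k$.

\end{document}
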